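# SUBLINEAR TASK RETRIEVAL WITH LOW-RANK GAUSSIAN SIGNATURES: THE OPTIMAL MEMORY EXPONENT FOR TREE INDEXES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameter-free retrieval scores a test input against the signature of every task, so its cost is linear in the number $n$ of tasks. We ask how much memory it takes to avoid this scan. We consider centred Gaussian signatures in $\mathbb R^d$ whose covariances are nearly orthogonal rank-$r$ updates of the identity, with nearly equal spikes and a fixed separation factor $\delta$. We let $n,r\to\infty$ with $r+\log n=o(d)$. For every $0\le\rho<1$, we determine to leading order the logarithm of the least memory with which a *tree index* retrieves the right task in $n^{\rho+o(1)}$ probes. Tree indexes include hash tables, inverted files and adaptive search forests, and may use a learned router of $o(n)$ bits. Within this class, polynomial memory suffices exactly when $r=O(\log n)$. For $r=o(\log n)$ the answer is the known trade-off curve for near-neighbour search among points. For $r\gg\log n$ it is $\exp\big((1+1/\delta+o(1))(1-\sqrt\rho)\sqrt{r\log n}\big)$. One explicit formula covers all ranks, and a training-free hash index attains it. The lower bound rests on a dimension-free inequality for Gaussian random subspaces.

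## 1 INTRODUCTION

Continual fine-tuning keeps a frozen backbone and adds a small adapter for each task. At test time the task is unknown, so the system must find the right adapter. PROTEUS (Le et al., 2026) does this without a trained retriever. Each task stores a Gaussian signature, and an input goes to the task with the smallest Mahalanobis score. Le et al. bound the retrieval error in terms of a separation factor $\delta$. To enlarge $\delta$, they make the low-rank updates of different tasks orthogonal.

A long task sequence also needs retrieval to be fast. Every score is computed under its own adapter, so $n$ tasks cost $n$ evaluations. The latency reported for PROTEUS rises from 0.27 seconds per batch with two tasks to 9.59 seconds with fifty.

If tasks differed only in their means, near-neighbour hashing would remove the scan, and its memory–time trade-off is well understood (Andoni et al., 2017). Tasks that differ in their covariances are harder to hash. When $r$ is large, two inputs from the same rank-$r$ task are almost orthogonal, so a hash has little reason to put them together.

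**Contribution.** We solve this indexing problem for nearly orthogonal low-rank signatures (Assumption 2.1) and tree indexes (Definition 2.2).

**1. A Training-Free Sublinear Index.** We give a hash index that evaluates $n^{\rho+o(1)}$ adapters and finds the right one with probability $1-o(1)$. Tasks are inserted one at a time, without earlier training data (Theorem 3.2).

**2. A Matching Lower Bound.** On random signatures, every tree index with this query time and a smaller memory exponent succeeds with probability $o(1)$ (Theorem 3.3). The two bounds have the same leading constant for every fixed $\delta$ and $\rho$, and they place a transition at rank $r\asymp\log n$ (Corollary 3.4).

**3. A Two-Set Inequality for Random Subspaces.** We bound how strongly any set of inputs can be associated with any set of signatures (Theorem 4.1). The inequality does not involve $d$, and it supplies the dependence on $r$ that Gaussian hypercontractivity alone misses.

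## 2 PROBLEM FORMULATION AND EXISTING LITERATURE

**Problem Formulation.** Logarithms are natural. We write $L=\log n$ and $t=\delta/(1+\delta)$. The backbone features of task $k$ follow

$$x\sim N(0,\Lambda_k),\qquad \Lambda_k=I_d+\frac{\delta}{r}V_kV_k^\top,\qquad V_k\in\mathbb R^{d\times r}.\tag{1}$$

The adapter $h_k(x)=\Lambda_k^{-1/2}x$ is a rank-$r$ update of the identity that maps task $k$ to $N(0,I)$. The full scan returns the task minimizing $|h_k(x)|^2$. Let $\Pi_k$ be the orthogonal projection onto the range of $V_k$.

**Assumption 2.1** (Nearly Orthogonal Signatures). The constant $\delta>0$ is fixed, $n,r\to\infty$, $r+\log n=o(d)$, and

$$\max_{j,k}\big\|V_j^\top V_k/d-\mathbf 1_{\{j=k\}}I_r\big\|_{\rm op}\to0 .$$

Under this assumption, the separation factor of Le et al. is $\delta+o(1)$ and the full scan succeeds with probability $1-o(1)$ (Appendix B). Independent standard Gaussian matrices $V_k$ satisfy the assumption with probability $1-o(1)$. This follows from the usual singular value bounds for the matrices $[V_j,V_k]$ and a union bound.

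**Definition 2.2** (Tree Index). A *memory* is a finite rooted tree. Each node has an address, which is a finite sequence of integers extending its parent's address, and a label in $\{0,1,\dots,n\}$.

A search for $x$ first probes the root. At each node found, a *search rule* sees $x$, the node's address, and the labels on the path from the root to that node. It then names finitely many child addresses to probe. A probe of an absent address finds nothing. Every probe at depth $j$ costs $j+1$. The *shortlist* is the set of nonzero labels found.

A *tree index of size $S$ and time $T$* fixes $2^{o(n)}$ measurable search rules in advance. After seeing all the tasks, it chooses one rule and a memory with at most $S$ nodes, such that every search costs at most $T$. It may use random coins.

Labels can hold arbitrary data, such as a splitting hyperplane written along a chain of nodes. The choice of rule represents a learned router of $o(n)$ bits that is read for free. All computation on $x$ is also free. For trees of depth $n^{o(1)}$, the time equals the number of probes up to a factor $n^{o(1)}$.

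**Existing Literature.**

**1. Signature-Based Routing.** Besides PROTEUS, recent methods route by task densities (Heidari et al., 2026) or by one stored subspace per task (arXiv:2612.34486). We study how to avoid scoring every task.

**2. Near-Neighbour Search.** Andoni et al. (2017) found the optimal trade-off for random point sets in the list-of-points model; see also Christiani (2017). Andoni & Razenshteyn (2016) proved lower bounds for data-dependent hashes with short descriptions. Our restriction on the router follows their idea. Basri et al. (2011) reduce subspace search to point search through the lift $x\mapsto xx^\top$. In model (1) this leaves a correlation of order $r^{-1/2}$, so the point trade-off gives memory $\exp(\Theta(r\log n))$. Our exponent is $\Theta(\log n+\sqrt{r\log n})$.

**3. Vector in Subspace.** Raz (1999) showed that $O(\sqrt d)$ bits of communication decide which of two complementary subspaces contains a vector. Klartag & Regev (2011) proved an $\Omega(d^{1/3})$ lower bound through a sampling inequality for random subspaces, and Wang (2026) proved $\Omega(\sqrt d)$. Those bounds concern two subspaces and hold up to constant factors. The trade-off for $n$ tasks requires the exact exponents of events of probability $n^{-\Theta(1)}$.

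**Overview.** Section 3 gives the index and the trade-off. Section 4 states the inequality behind the lower bound. The proofs are in Appendices A–D.

## 3 SUBLINEAR RETRIEVAL WITH OPTIMAL MEMORY

### 3.1 THE INDEX

**I. Intuition.** Hash $x$ to a random vector $g$ that is weakly correlated with it. For a wrong task, $|\Pi_jg|^2$ behaves like a $\chi^2_r$ variable. For the right task it is larger. The right task can beat all its rivals because the hash is fine, which costs memory. It can also win through a favourable fluctuation in one of many tables, which costs time.

**II. Design.** The index has $R$ independent tables. Each uses independent vectors $g_{p,i}\sim N(0,I_d)$ for $p\le\ell$ and $i\le N$.

1. **Buckets.** The bucket $(i_1,\dots,i_\ell)$ has centre $g=\ell^{-1/2}\sum_p g_{p,i_p}$.
2. **Insertion.** Each bucket holds the task with the largest $|\Pi_kg|^2$ so far. A new task is compared with the current occupant.
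3. **Retrieval.** In each table, read the bucket given by $i_p=\arg\max_i\langle g_{p,i},x\rangle$. Among the tasks found, return the one minimizing $|h_k(x)|^2$.

The final index does not depend on the order of the tasks. Hashing to the nearest random vector is standard, and scoring that vector by its projections is the idea of Raz's protocol. Sums of small codebooks are used for fast decoding in the same spirit as in Becker et al. (2016).

### 3.2 THE MEMORY–TIME TRADE-OFF

**Definition 3.1** (Replication Exponent). For $u\ge0$, define $\xi(u)\ge0$ and $\zeta(u)$ by

$$\xi(u)-\frac r2\log\Big(1+\frac{2\xi(u)}r\Big)=u,\qquad \zeta(u)=\xi(u)-u .$$

Let $J(c,v')=\frac1\delta\big(\sqrt c-\sqrt{(1+\delta)v'}\big)_+^2$. For $0\le u\le b$, set

$$\mathcal E(b,u)=\min_{0\le v\le u}\Big\{\zeta(b)-\zeta(v)+J\big(\xi(b)-\xi(v),\,u-v\big)\Big\}.\tag{2}$$

The next two theorems show that an optimal index stores each task about $e^{\mathcal E(L,\rho L)}$ times.

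**Theorem 3.2** (Upper Bound). *Fix $\rho\in[0,1)$. Under Assumption 2.1, the parameters in Section 3.1 can be chosen so that the index has size*

$$n\exp\big(\mathcal E(L,\rho L)+o(\xi(L))\big)$$

*and time $n^{\rho+o(1)}$. For every $k$, it returns $k$ on an input from task $k$ with probability $1-o(1)$. For $\rho=0$, a single table suffices.*

A query takes $n^{\rho+o(1)}d^2$ arithmetic operations. The hash vectors, which belong to the search rule, occupy $n^{\rho+o(1)}d^2$ real numbers.

**Theorem 3.3** (Lower Bound). *Fix $\delta,\varepsilon>0$ and $\rho\in[0,1)$. Let $n,r\to\infty$, with $d$ arbitrary. Let the $V_k$ be independent standard Gaussian matrices, and draw $x$ from a uniformly chosen task. For every tree index of time $n^{\rho+o(1)}$ and size at most*

$$n\exp\big(\mathcal E(L,\rho L)-\varepsilon\,\xi(L)\big),$$

*the shortlist contains the true task with probability $o(1)$.*

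**Corollary 3.4** (Rank Transition). *Fix $\delta>0$ and $\rho\in[0,1)$, and let $S^*=ne^{\mathcal E(L,\rho L)}$. Then $\log S^*=\Theta(\xi(L))=\Theta(L+\sqrt{rL})$. So in the regime of Assumption 2.1, the optimal size of a tree index is $(S^*)^{1+o(1)}$. Moreover:*

*(a) If $r=o(\log n)$, then $S^*=n^{1+(1-\sqrt{(1+\delta)\rho})_+^2/\delta+o(1)}$.*

*(b) If $r/\log n\to\beta\in(0,\infty)$, then $S^*=n^{1+\mathcal E_\beta(1,\rho)+o(1)}$. Here $\mathcal E_\beta$ is (2) computed with $r=\beta$, and $\mathcal E_\beta(1,\rho)>0$.*

*(c) If $r/\log n\to\infty$, then $\log S^*\sim(1+1/\delta)(1-\sqrt\rho)\sqrt{r\log n}$.*

Part (a) is the curve of Andoni et al. (2017) at correlation $\sqrt t$, so signatures of sublogarithmic rank are as easy to index as points. At logarithmic rank, near-linear memory no longer gives any polynomial speed-up. Above logarithmic rank, polynomial memory gives none.

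**Remark.** Consider a cell-probe structure with $S$ cells of $n^{o(1)}$ bits and $q=n^{o(1)}$ adaptive probes, whose answer is determined by the addresses and contents it reads. It unrolls into a tree index of size $S^qn^{o(1)}$ and time $n^{o(1)}$. Constant success probability in Theorem 3.3 therefore requires $q\log S\ge(1+1/\delta-o(1))\xi(L)$. Theorem 3.2 attains this for $q=1$.

## 4 A TWO-SET INEQUALITY FOR RANDOM SUBSPACES

A bucket pairs a set $A$ of inputs with a set $B$ of signatures. A good bucket has three properties:

- $B$ is small, so that the bucket holds few tasks.
- $\Pr(B\mid A)$ is large, so that few probes are needed.
- $\Pr(A\mid B)$ is large, so that each task is stored few times.

The next theorem limits how far these can hold together.

Let $\gamma$ and $\mu$ be the standard Gaussian measures on $\mathbb R^d$ and $\mathbb R^{d\times r}$. For $0<s<1$, let $P_s$ be the law of $(x,V)$, where

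$$x=\sqrt s\,V\theta+\sqrt{1-s}\,w .$$

Here $V\sim\mu$, $w\sim\gamma$, and $\theta$ is uniform on the unit sphere of $\mathbb R^r$, all independent. Note that $x\sim\gamma$.

**Theorem 4.1** (Two-Set Inequality). *For all $\delta,\varepsilon>0$ there are $\eta_0,b_0>0$ with the following property. Let $d\ge1$, $r\ge2$ and $s\le t+\eta_0$. Let $A\subset\mathbb R^d$ and $B\subset\mathbb R^{d\times r}$ have positive measure, and put*

$$b=-\log\mu(B),\qquad u=-\log P_s(V\in B\mid x\in A).$$

*If $b\ge b_0$ and $u\le b$, then*

$$-\log P_s(x\in A\mid V\in B)\ \ge\ \mathcal E(b,u)-\varepsilon\,\xi(b).$$

The proof rotates $\theta$ to obtain a Stein kernel for the law of $V\theta$ given $B$. This kernel controls the gradient of $\log\Pr(B\mid x)$. The use of infinitesimal rotations follows Chatterjee & Meckes (2008), and the gradient formula follows Nourdin et al. (2014) and Ledoux et al. (2015). The exact constant comes from a further step. We tilt the measure at a rate matched to the local size of the kernel, so that the gradient estimate bounds itself.

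## 5 CONCLUSION

For nearly orthogonal low-rank signatures, the separation factor makes retrieval accurate, while the ratio $r/\log n$ decides whether a tree index of polynomial size can speed it up polynomially. Formula (2) gives the memory required at every query time.

**Limitations.** The results are asymptotic and concern linear adapters on shared features. The lower bound does not cover searches whose branches exchange information, such as beam search. It covers graph-based indexes only after they are unrolled into trees, which can greatly increase their size.

# APPENDIX

## A PRELIMINARIES AND PROOF OF COROLLARY 3.4

We use three standard facts.

- **Change of measure.** For every event $E$, $\;Q(E)\log(1/P(E))\le \mathrm{KL}(Q\|P)+\log2$.
- **Logarithmic Sobolev inequality** (Gross, 1975). $\mathrm{KL}(Q\|\gamma)\le\frac12\mathbb E_Q|\nabla\log(dQ/d\gamma)|^2$.
- **Hypercontractivity** (Nelson, 1973). Let $x,y$ be standard Gaussian vectors with coordinatewise correlation $\sqrt s$. If $p,q>0$ and $s\le pq\le1$, then $\Pr(x\in A,y\in Y)\le\gamma(A)^{1/(1+p)}\gamma(Y)^{1/(1+q)}$.

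The function $J$ equals $J_t$, where $J_s(c,v')=\big(\sqrt{(1-s)c}-\sqrt{v'}\big)_+^2/s$. This is jointly continuous, homogeneous of degree one in $(c,v')$, nondecreasing in $c$ and nonincreasing in $v'$.

**Lemma A.1.**

*(i) The functions $\xi$ and $\zeta$ are increasing and concave, vanish at $0$, and satisfy $\zeta'=r/(2\xi)$. Also $\max\{u,\sqrt{ru}\}\le\xi(u)\le u+\sqrt{ru}$. In particular, $\xi(\eta u)\le2\sqrt\eta\,\xi(u)$ for $\eta\le1$.*

*(ii) Let $\psi(\lambda)=-\lambda-\frac12\log(1-2\lambda)$. Then $\inf_{0<\lambda<1/2}(u+r\psi(\lambda))/\lambda=2\xi(u)$. Hence $\Pr(\chi_r^2>r+2\xi(u))\le e^{-u}$.*

*(iii) $\mathcal E(b,u)$ is nondecreasing in $b$ and nonincreasing in $u$. For $\Delta\ge0$, $\;\mathcal E(b+\Delta,u+\Delta)\le\mathcal E(b,u)$.*

*(iv) $J(\xi(b)-\xi(u),u)\le\mathcal E(b,u)\le(1+1/\delta)\xi(b)$.*

*(v) As $\eta\downarrow0$, $\;[\mathcal E(L,\rho L)-\mathcal E(L,(\rho+\eta)L)]/\xi(L)\to0$ uniformly in $r$ and $L$.*

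**Proof.** (i) The function $\xi$ is the inverse of an increasing convex function, and differentiation gives $\xi'=1+r/(2\xi)$. The lower bounds follow from $0\le\log(1+m)$ and $m-\log(1+m)\le m^2/2$. The upper bound follows from $\log(1+2p+2p^2)\le2p$ with $p=\sqrt{u/r}$.

(ii) For $u>0$ the infimum is attained at $1-2\lambda=(1+2\xi(u)/r)^{-1}$. Since $r\psi$ is the cumulant generating function of $\chi^2_r-r$, Chernoff's bound gives the tail estimate.

(iii) Monotonicity is immediate from (2). For the last claim, replace $v$ by $v+\Delta$ and use the concavity of $\xi$ and $\zeta$.

(iv) This follows from the monotonicity of $J$.

(v) Given $v\le(\rho+\eta)L$, use $\min\{v,\rho L\}$ in $\mathcal E(L,\rho L)$. By (i), the term $\zeta(v)$ and both arguments of $J$ change by at most $2\sqrt\eta\,\xi(L)$. Now use the homogeneity of $J$ and its uniform continuity on $[0,1]^2$. $\square$

**Proof of Corollary 3.4.** By (2) and concavity,

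$$\log S^*\ge\xi(L)-\xi(\rho L)\ge(1-\rho)\Big(L+\frac{rL}{2\xi(L)}\Big)\ge\frac{1-\rho}8\,\xi(L).$$

The last step uses $\xi(L)\le2\max\{L,\sqrt{rL}\}$. Lemma A.1(iv) gives $\log S^*=O(\xi(L))$.

(a) Here $\zeta(v)=o(L)$ uniformly for $v\le L$. The function $v\mapsto J(L-v,\rho L-v)$ is nondecreasing, so the limiting minimum is at $v=0$.

(b) Formula (2) is homogeneous of degree one in $(r,b,u)$ and continuous in $r$. Positivity holds because $\zeta$ is strictly increasing.

(c) Here $\xi(v)$ and $\zeta(v)$ both equal $\sqrt{rv}+O(L)$. The expression in (2) is therefore $(1+1/\delta)(\sqrt{rL}-\sqrt{rv})+o(\sqrt{rL})$, whose main term is smallest at $v=\rho L$. $\square$

## B PROOF OF THEOREM 3.2

**I. Typical Inputs.** By Assumption 2.1, the singular values of every $V_k$ are $(1+o(1))\sqrt d$, and $\max_{j\ne k}\|\Pi_j\Pi_k\|_{\rm op}\to0$.

Write an input from task $k$ as $x=\sqrt{\delta/r}\,V_k\vartheta+w$, with $\vartheta$ and $w$ standard Gaussian. With probability $1-o(1)$ we have $|\vartheta|^2\sim r$, $|w|^2\sim d$ and $\max_j|\Pi_jw|^2\le r+2\xi(2L)=o(d)$. Then $|x|^2\sim(1+\delta)d$, and $\hat x=x/|x|$ satisfies

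$$t_x:=|\Pi_k\hat x|^2=t+o(1),\qquad\max_{j\ne k}|\Pi_j\hat x|=o(1).\tag{3}$$

Since $I-\Pi_j\preceq\Lambda_j^{-1}\preceq I$, we have $\operatorname{tr}(\Lambda_j^{-1}\Lambda_k)=(1+\delta+o(1))d$ for $j\ne k$. This is the claimed separation factor. By (3), every wrong score is also $(1+\delta+o(1))d$, while the right score is a $\chi^2_d$ variable. So the full scan succeeds with probability $1-o(1)$, and it suffices to put $k$ on the shortlist.

**II. Parameters.** Fix a small $\varepsilon>0$. Let $v$ attain the minimum in $\mathcal E(L,\rho L)$, and set

$$c=\xi(L)-\xi(v),\qquad v'=\min\{\rho L-v,\ (1-t)c\},\qquad a=\frac{\big(\sqrt c-\sqrt{(1-t)v'}\big)^2}t .$$

Expanding the square gives $a+v'=c+J(c,v')=c+J(c,\rho L-v)$. Hence

$$a+v+v'=L+\mathcal E(L,\rho L),\qquad v+v'\le\rho L.\tag{4}$$

Put $a'=a+\varepsilon\xi(L)$. Choose $N=\lceil e^{\sqrt L}\rceil$, $\ell=\lceil a'/\log N\rceil$ and $R=\lceil e^{v+v'+\varepsilon L}\rceil$.

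**III. One Table.** Fix $x$ satisfying (3). Its hash depends only on the components of the $g_{p,i}$ along $\hat x$. So its bucket has centre $g=\alpha\hat x+z$, where $z$ is standard Gaussian on $x^\perp$ and independent of $\alpha$. The maximum of $N$ standard normals has mean $(1+o(1))\sqrt{2\log N}$ and variance at most one. Therefore $\alpha=(1+o_P(1))\sqrt{2a'}$.

Define

$$e_1=\frac{\Pi_k\hat x}{\sqrt{t_x}},\qquad e_2=\frac{e_1-\sqrt{t_x}\,\hat x}{\sqrt{1-t_x}},\qquad F=\operatorname{range}(\Pi_k)\cap e_1^\perp .$$

The unit vector $e_2$ and the $(r-1)$-dimensional space $F$ are orthogonal, and both lie in $x^\perp$. Let $Q$ be the law of

$$g=z+f,\qquad f=\alpha\hat x+\sqrt{2v'}\,e_2+\sqrt m\,z',\qquad m=2\xi(v)/r,$$

where $z'$ is an independent standard Gaussian on $F$. The divergence of $Q$ from the true law of the centre is

$$v'+\tfrac{r-1}2\big(m-\log(1+m)\big)\le v'+v.$$

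We show that $k$ occupies the bucket with $Q$-probability $1-o(1)$. Under $Q$,

$$\langle e_1,g\rangle=\sqrt{2ta'}+\sqrt{2(1-t)v'}+o_P\big(\sqrt{\xi(L)}\big).$$

Its square is at least $2c+2t\varepsilon\xi(L)-o_P(\xi(L))$. The squared projection of $g$ onto $F$ is $(1+m)\chi^2_{r-1}=r+2\xi(v)+o_P(\xi(L))$, because $(1+m)\sqrt r=o(\xi(L))$. Hence

$$|\Pi_kg|^2\ge r+2(1+t\varepsilon)\xi(L)-o_P(\xi(L)).$$

Each of the three terms of $f$ has norm $O_P(\sqrt{\xi(L)})$. By (3) and near orthogonality, every $\Pi_j$ with $j\ne k$ shrinks each term by a uniform factor $o(1)$.

Condition on $f$. By Lemma A.1(ii) and a union bound, with probability $1-o(1)$ every $j$ satisfies

$$|\Pi_jz|^2\le r+2\xi(L+\sqrt L),\qquad\langle\Pi_jf,z\rangle\le2\sqrt L\,|\Pi_jf|.$$

Concavity gives $\xi(L+\sqrt L)=(1+o(1))\xi(L)$. Thus $\max_{j\ne k}|\Pi_jg|^2\le r+2\xi(L)+o_P(\xi(L))$, and $k$ wins.

**IV. All Tables.** By change of measure, one table returns $k$ with probability at least $e^{-v-v'-o(L)}$, uniformly over $x$ satisfying (3). Given $x$ the tables are independent, so some table returns $k$ with probability $1-o(1)$. If $\rho=0$, then $Q$ is the true law and one table suffices.

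By (4), the size is $1+RN^\ell\le n\exp(\mathcal E(L,\rho L)+O(\varepsilon)\xi(L))$, and the time is $1+2R=O(n^{\rho+\varepsilon})$. Hashing takes $O(R\ell Nd)$ operations, where $\ell=o(d)$ and $N=n^{o(1)}$. Scoring the shortlist takes $O(Rd^2)$. Letting $\varepsilon\to0$ slowly enough completes the proof. $\square$

## C PROOF OF THEOREM 4.1

### C.1 HOW OFTEN AN INPUT CAN MAKE A RARE SET OF SIGNATURES LIKELY

**Lemma C.1.** *Fix $s_0\in(0,1)$ and $\varepsilon\in(0,1)$. Let $(y,V)\sim P_{s_0}$, let $\mu(B)=e^{-b}$, and put $G(y)=\Pr(V\in B\mid y)$. If $b\ge b_0(s_0,\varepsilon)$, then for all $d\ge1$, $r\ge2$ and $v\ge0$,*

$$\gamma\{G\ge e^{-v}\}\le\exp\big(-\xi(b)+\xi(v)+2\varepsilon\xi(b)\big).$$

**Proof.** We may assume $v\le b$. Markov's inequality gives $\gamma\{G\ge e^{-v}\}\le e^{v-b}$, which suffices if $\zeta(b)\le\varepsilon\xi(b)$. Suppose instead that $\zeta(b)>\varepsilon\xi(b)$. With $m=2\xi(b)/r$, we have $\zeta(b)/\xi(b)=\log(1+m)/m$. So there is a constant $K=K(\varepsilon)$ with

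$$2\xi(b)/r\le K,\qquad\text{and hence}\qquad r\ge2b/K.\tag{5}$$

Write $z=V\theta$, $\sigma=\sqrt{1-s_0}$ and $y=\sqrt{s_0}\,z+\sigma w$. Let $P_B$ and $\mathbb E_B$ denote conditioning on $V\in B$. Under $P_B$, the vector $w$ remains standard Gaussian and independent of $(V,\theta)$, and $y$ has density $e^bG$ with respect to $\gamma$. The function $G$ is smooth and positive. Put $U=-\log G$.

**Step 1: a formula for $\nabla\log G$.** Define

$$W=\frac{V(I-\theta\theta^\top)V^\top}{r-1}-I,\qquad M(z)=\mathbb E_B[W\mid z].$$

For a smooth vector field $h$ on $\mathbb R^r$, the divergence theorem on the sphere gives

$$(r-1)\,\mathbb E_\theta\langle\theta,h(\theta)\rangle=\mathbb E_\theta\operatorname{tr}\big((I-\theta\theta^\top)\nabla h(\theta)\big).$$

Let $f$ be a smooth, compactly supported vector field on $\mathbb R^d$. Apply this identity to $h(\theta)=V^\top f(y)$ with $V$ and $w$ fixed, and then average. This gives $\mathbb E_B\langle z,f(y)\rangle=\sqrt{s_0}\,\mathbb E_B\langle I+M,\nabla f(y)\rangle$. Gaussian integration by parts in $w$, used once for each equality below, now gives

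$$\mathbb E_B\big[\langle y,f(y)\rangle-\operatorname{div}f(y)\big]=s_0\,\mathbb E_B\langle M,\nabla f(y)\rangle=\frac{s_0}\sigma\,\mathbb E_B\langle Mw,f(y)\rangle .$$

Integration by parts against $e^bG\,d\gamma$ shows that the left side equals $\mathbb E_B\langle\nabla\log G,f\rangle$. Therefore

$$\nabla\log G(y)=\frac{s_0}{\sigma}\,\mathbb E_B[M(z)w\mid y].\tag{6}$$

**Step 2: the size of $M$.** Before conditioning on $B$, the matrix $(r-1)(W+I)$ is independent of $z$ and is distributed as $\sum_{i=1}^{r-1}g_ig_i^\top$ for independent $g_i\sim\gamma$.

Let $E$ be symmetric with $\|E\|_F=1$ and eigenvalues $\lambda_i$. The series $\psi(\lambda)=\sum_{j\ge2}(2\lambda)^j/(2j)$ has positive coefficients, and $\sum_i|\lambda_i|^j\le1$ for $j\ge2$. So for $0<\lambda<1/2$,

$$\log\mathbb E\big[e^{\lambda(r-1)\langle E,W\rangle}\mid z\big]=(r-1)\sum_i\psi(\lambda\lambda_i)\le r\psi(\lambda).$$

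Put $U_0(z)=-\log\Pr(B\mid z)$. Jensen's inequality under $P_B(\cdot\mid z)$ gives $\lambda(r-1)\langle E,M(z)\rangle\le U_0(z)+r\psi(\lambda)$. By Lemma A.1(ii),

$$\|M(z)\|_F\le\frac{2\,\xi(U_0(z))}{r-1}.$$

By Bayes' rule, $P_B(U_0(z)>U(y)+p\mid y)\le e^{-p}$ for $p\ge0$. Likewise $P_B(U_0(z)>b+p)\le e^{-p}$.

Let $X$ be a standard exponential variable and let $u\ge0$. Concavity gives

$$\xi(u+X)\le\big[\xi(u+2)-2\xi'(u+2)\big]+\xi'(u+2)X .$$

The bracket is nonnegative and $\|X\|_2\le2$, so $\|\xi(u+X)\|_2\le\xi(u+2)$. Consequently,

$$\mathbb E_B\big[\|M\|_F^2\mid y\big]^{1/2}\le\frac{2\xi(U(y)+2)}{r-1},\qquad\mathbb E_B\big[\|M\|_F^2\big]^{1/2}\le\frac{2\xi(b+2)}{r-1}.\tag{7}$$

Let $\hat M=M/\|M\|_F$, with $\hat M=0$ when $M=0$. Put $H(y)=\mathbb E_B[\,|\hat Mw|^2\mid y]$. By (6), (7) and Cauchy–Schwarz,

$$\sigma|\nabla U|\le\frac{2\xi(U+2)}{r-1}\sqrt H .\tag{8}$$

**Step 3: a matched tilt.** Let $C\ge2$ be a constant to be chosen. Set $\kappa=(1-\varepsilon)(1-1/r)$ and

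$$\varphi(y)=\exp\Big(\kappa\big[\zeta(b-C+2)-\zeta(U(y)+2)\big]_+\Big).$$

The function $\varphi$ is bounded and locally Lipschitz. It is at least one, and equals one on $\{U\ge b-C\}$. Since $\zeta'=r/(2\xi)$, inequality (8) gives

$$\sigma|\nabla\log\varphi|\le(1-\varepsilon)\sqrt H\qquad\text{almost everywhere.}\tag{9}$$

Let $Z=\mathbb E_B\varphi\ge1$ and $dQ=\varphi(y)\,dP_B/Z$. Conditional laws given $y$ are the same under $Q$ and $P_B$. Integration by parts in $w$ gives

$$\mathbb E_QH=\mathbb E_Q|\hat Mw|^2=\mathbb E_Q\big[\operatorname{tr}\hat M^2+\sigma\langle\hat M^2w,\nabla\log\varphi\rangle\big]\le1+(1-\varepsilon)\,\mathbb E_QH .$$

The last step uses $\|\hat M\|_{\rm op}\le1$, the bound $\mathbb E_Q[\,|\hat Mw|\mid y]\le\sqrt H$, and (9). The expectation $\mathbb E_QH$ is finite because $\varphi$ is bounded. Hence

$$\mathbb E_QH\le1/\varepsilon.\tag{10}$$

**Step 4: the normalizing constant.** Under $Q$, the law $Q_y$ of $y$ has density $e^b\varphi G/Z$ with respect to $\gamma$. We bound the gradient of its logarithm in $L^2(Q)$. By (5), $2\xi(b+2)/(r-1)\le4K$ for $b\ge2$.

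- By (9) and (10), $\mathbb E_Q|\nabla\log\varphi|^2\le1/(\sigma^2\varepsilon)$.
- By (8) and (10), $\mathbb E_Q[\,|\nabla U|^2;\,U\le b]\le16K^2/(\sigma^2\varepsilon)$.
- On $\{U>b\}$ we have $Q\le P_B$. So (6) and (7) give $\mathbb E_Q[\,|\nabla U|^2;\,U>b]\le\sigma^{-2}\mathbb E_B\|M\|_F^2\le16K^2/\sigma^2$.

The logarithmic Sobolev inequality now gives $\mathrm{KL}(Q_y\|\gamma)\le C_1$. The constant $C_1$ depends only on $s_0$ and $\varepsilon$, and not on $C$. Choose $C=2C_1+2$.

Markov's inequality gives $\gamma\{U<b-C\}\le e^{-C}$. By change of measure, $Q\{U<b-C\}\le1/2$. On the other hand, $Q\{U\ge b-C\}\le1/Z$. Hence $Z\le2$.

Both $G$ and $\varphi$ are nonincreasing functions of $U$. Restricting the integral $Z=\int e^bG\varphi\,d\gamma$ to $\{U\le v\}$ therefore gives

$$\begin{aligned}-\log\gamma\{U\le v\}&\ge b-v+\kappa\big[\zeta(b-C+2)-\zeta(v+2)\big]-\log2\\&\ge\xi(b)-\xi(v)-(\varepsilon+1/r)\,\xi(b)-2\xi(C)-\log2 .\end{aligned}$$

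The second line uses the subadditivity of $\zeta$ and the bound $\zeta\le\xi$. By (5) and Lemma A.1(i), the errors total at most $2\varepsilon\xi(b)$ once $b$ is large. $\square$

### C.2 ADDING THE REMAINING NOISE

Choose $s_1\in(t,1)$ close to $t$, and then $s_0<1$ with $\eta_0:=s_0s_1-t>0$. For $s\le s_0s_1$ we can realize $P_s$ as a Markov chain $V\to y\to x$. Here $(y,V)\sim P_{s_0}$, and $x,y$ are standard Gaussians with squared correlation $s/s_0\le s_1$.

Let $\gamma(A)=e^{-a}$. Suppose that a set $Y$ has $\gamma(Y)=e^{-c}$ and $\Pr(y\in Y\mid x\in A)\ge e^{-v'}$. Hypercontractivity with $q=s_1/p$ gives

$$a+v'\ge\frac a{1+p}+\frac{pc}{p+s_1},\qquad\text{that is,}\qquad a+v'\ge c+\frac{(1-s_1)c}{p+s_1}-\frac{v'}p .$$

Taking the supremum over $p>0$ gives

$$a+v'\ge c+J_{s_1}(c,v').\tag{11}$$

Let $Y_j=\{G\ge e^{-j-1}\}$. We have $\mathbb E[G(y)\mid x\in A]=e^{-u}$ and

$$G\le e^{-u-1}+\sum_{j=0}^{\lceil u\rceil}e^{-j}\mathbf 1_{Y_j}.$$

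So some $j\le\lceil u\rceil$ satisfies $\Pr(y\in Y_j\mid x\in A)\ge e^{-v'}$, where $v'=u-j+\log(2u+4)$. Lemma C.1, applied with a small parameter $\varepsilon'$, gives

$$-\log\gamma(Y_j)\ge c_0:=\big(\xi(b)-\xi(j+1)-2\varepsilon'\xi(b)\big)_+ .$$

Since $-\log P_s(A\mid B)=a+u-b$, inequality (11) yields

$$-\log P_s(A\mid B)\ge c_0-b+j+J_{s_1}(c_0,v')-\log(2u+4).\tag{12}$$

Put $v=\min\{j,u\}$. As $b\to\infty$, both $\xi(2)$ and $\log(2u+4)$ are $o(\xi(b))$, uniformly in $r$ and $u\le b$. Hence

$$|c_0-(\xi(b)-\xi(v))|\le(2\varepsilon'+o(1))\xi(b),\qquad|v'-(u-v)|=o(\xi(b)).$$

Both $c_0$ and $v'$ lie in $[0,2\xi(b)]$ for large $b$. Take $s_1-t$ and $\varepsilon'$ small, and then $b_0$ large. By the homogeneity and continuity of $J_s$, the right side of (12) is at least

$$\zeta(b)-\zeta(v)+J\big(\xi(b)-\xi(v),u-v\big)-\varepsilon\xi(b)\ \ge\ \mathcal E(b,u)-\varepsilon\xi(b).\qquad\square$$

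## D PROOF OF THEOREM 3.3

**I. Constants.** Write $\mathcal E_*=\mathcal E(L,\rho L)$ and $X=\mathcal E_*-\varepsilon\xi(L)/2$. Make the following choices.

- Take $K>4(1+\delta)$ with $J(1-1/K,1/K)\ge1/(2\delta)$.
- Put $\varepsilon'=\min\{\varepsilon/(8K),\,1/(4\delta)\}$, and take $\eta_0$ from Theorem 4.1 applied with $\varepsilon'$.
- Using Lemma A.1(v), take $\rho'\in(\rho,1)$ with $\mathcal E(L,\rho'L)\ge\mathcal E_*-\varepsilon\xi(L)/8$. Put $\tau=n^{1-\rho'}$.

**II. Reduction to One Rule.** Condition on the coins of the index. Write the input as $\sqrt{\delta/r}\,V_k\vartheta+w$, and condition on $|\vartheta|$. After rescaling the input, $(x,V_k)$ has law $P_s$. Since $r\to\infty$, we have $s\le t+\eta_0$ with probability $1-o(1)$. Fix such an $s$, and absorb the rescaling into the search rules. All bounds below are uniform in $s$.

For a fixed rule, let $f(V_1,\dots,V_n)$ be the supremum of the success probability over all memories that meet the size and time bounds. This set of memories does not depend on the tasks. So changing one $V_k$ changes $f$ by at most $1/n$. By McDiarmid's inequality, $\Pr(f>\mathbb Ef+p)\le e^{-2np^2}$. A union bound over the $2^{o(n)}$ rules shows that it suffices to prove $\mathbb Ef=o(1)$, uniformly over rules.

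Fix a rule. There are countably many memories, so we can choose, measurably in the tasks, a memory whose success probability is within $1/n$ of $f$.

**III. One Set of Inputs.** For $A\subset\mathbb R^d$ with $\gamma(A)>0$, define

$$p_A(V)=P_s(x\in A\mid V),\qquad B(A)=\big\{V:\ p_A(V)>\max\{\tau\gamma(A),e^{-X}\}\big\}.$$

We claim that for large $n$ and every such $A$,

$$P_s\big(V\in B(A)\mid x\in A\big)\le n^{-\rho'}.\tag{13}$$

Suppose not, and define $b$ and $u$ as in Theorem 4.1. Then $u<\rho'L$. The definition of $B(A)$ gives $b-u\ge(1-\rho')L$ and $-\log P_s(A\mid B(A))\le X$. In particular $b\ge b_0$ for large $n$, so Theorem 4.1 gives

$$X\ge\mathcal E(b,u)-\varepsilon'\xi(b).\tag{14}$$

We first show that $\mathcal E(b,u)\ge\mathcal E(L,\rho'L)$, using Lemma A.1(iii). If $b\ge L$, this is monotonicity. If $b<L$, then $\mathcal E(b,u)\ge\mathcal E(L,u+L-b)$ and $u+L-b\le\rho'L$.

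There are now two cases.

- If $\xi(b)\le K\xi(L)$, the right side of (14) is at least $\mathcal E_*-\varepsilon\xi(L)/4>X$.
- If $\xi(b)>K\xi(L)$, Lemma A.1(iv) gives $\mathcal E(b,u)\ge\xi(b)/(2\delta)$. The right side of (14) is then at least $\xi(b)/(4\delta)>(1+1/\delta)\xi(L)>X$.

Both cases contradict (14), which proves (13).

**IV. Paths in the Tree.** A *state* $\omega$ is an address together with a label for each node on the path to it. Write $|\omega|$ for its depth. Let $B_\omega$ be the event that the memory contains this labelled path, and consider only states with $\Pr(B_\omega)>0$.

Let $A_\omega$ be the set of inputs that follow this path. Let $A_{\omega,i}\subset A_\omega$ be the set of those that go on to probe child $i$. These sets depend only on the rule and the state. Integrating the time bound over $x\sim\gamma$, drawn independently of the tasks, gives

$$\sum_\omega(|\omega|+1)\Pr(B_\omega)\gamma(A_\omega)\le T,\qquad\sum_{\omega,i}\Pr(B_\omega)\gamma(A_{\omega,i})\le T.\tag{15}$$

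Say that $\omega$ *exposes* task $k$ if $\Pr(B_\omega\mid V_k)>2\Pr(B_\omega)$. Because the $V_k$ are independent,

$$\sum_k\mathrm{KL}\big(\mathrm{Law}(V_k\mid B_\omega)\,\|\,\mu\big)\le\log\frac1{\Pr(B_\omega)}.$$

The function $g\log g-g+1$ is nonnegative, and it is at least $g/6$ for $g\ge2$. So, given $B_\omega$, the expected number of exposed tasks is at most $6\log(1/\Pr(B_\omega))$.

We may assume $T\le n$. A fixed input then lies in $A_\omega$ for at most $(n+1)^{j+1}T^j\le n^{3(j+1)}$ states of depth $j$. Apply the inequality $p\log(1/p)\le\beta p+e^{-\beta}$ with $\beta=4(|\omega|+1)L$. Together with (15), this gives

$$\sum_\omega\gamma(A_\omega)\,\mathbb E\big[\mathbf 1_{B_\omega}\,\#\{k:\omega\text{ exposes }k\}\big]\le6(4TL+1).\tag{16}$$

**V. Four Ways to Succeed.** Call a node *informative for $k$* if its input set $A$ satisfies $p_A(V_k)>\tau\gamma(A)$. The root is not informative, since $\tau>1$. Suppose that an input from task $k$ reaches a node labelled $k$. We bound the probability of each possible case, averaged over $k$.

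1. *The node is not informative for $k$.* Each node has one label, so (15) bounds the probability by $\tau T/n$.

Otherwise, consider the first informative node on the path. Let $\omega$ be its parent state and $A=A_{\omega,i}$ its input set.

2. *The state $\omega$ exposes $k$.* The input lies in $A_\omega$, and $\omega$ is not informative for $k$. By (16), the probability is at most $6\tau(4TL+1)/n$.

3. *We have $p_A(V_k)\le e^{-X}$.* Each node labelled $k$ determines at most one such set $A$, and there are at most $S$ nodes in total. The probability is at most $Se^{-X}/n\le e^{-\varepsilon\xi(L)/2}$.

4. *The state $\omega$ does not expose $k$, and $V_k\in B(A)$.* Condition on $V_k$, and use $\Pr(B_\omega\mid V_k)\le2\Pr(B_\omega)$. By (13) and (15), the probability is at most

$$\sum_{\omega,i}2\Pr(B_\omega)\,\mathbb E\big[p_{A_{\omega,i}}(V_k)\,\mathbf 1_{B(A_{\omega,i})}(V_k)\big]\le2Tn^{-\rho'}.$$

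These cases are exhaustive. Since $T\le n^{\rho+o(1)}$ and $\rho'>\rho$, all four bounds tend to zero. Hence $\mathbb Ef=o(1)$. $\square$
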